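# Social Welfare under a Continuum of Time Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may act for principals whose discount factors fill whole intervals, or are only known to lie in them. We study finite Markov decision processes (MDPs) with finitely many groups of principals, each given by a reward function and an interval of discount factors.

Suppose that any two intervals share at most one point. We prove that every strategy is then dominated, for all principals simultaneously, by one that randomises according to state and time for finitely many steps and is positional afterwards. With a single reward function, one such strategy does at least as well at every discount factor in $(0,1)$. For rational inputs, we obtain algorithms that decide whether semialgebraic payoff guarantees can be met, and that compute egalitarian-optimal and minimax-regret strategies exactly. We give no bound on their running time. The condition on the intervals is sharp. If two of them share more than one point, infinite memory can be necessary and the guarantee problem is undecidable, even for deterministic MDPs.

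## 1 Introduction

A discount factor describes how a principal trades present against future rewards. When one agent controls an MDP for several principals who disagree about this trade, positional strategies can be suboptimal. Bahmani et al. [2026] study this setting for finitely many principals and utilitarian welfare. They show that it suffices to count steps up to some bound and then play positionally. Under a spacing assumption on the discount factors, they compute such a strategy in polynomial time.

**A Continuum of Principals.** Discount factors rarely come as an exact, finite list. Opinions on the right rate for public projects cover a wide range [Weitzman, 2001], and an agent may know only an interval for each user. It then has to respect uncountably many objectives. The finite theory rests on ranking the principals by patience, with a gap between consecutive ones. An interval has no such gaps. It is therefore unclear whether finite memory suffices, and whether exact planning is possible at all.

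**Example 1 (An improvement at every discount factor).** In the hotel example of Bahmani et al., the owners earn 3 per year until they invest. They receive $-1$ in the year of the investment and 6 per year afterwards. If they invest at a random time $\tau$, an owner with discount factor $\lambda$ obtains
$$\frac{3+(7\lambda-4)\,\mathbb E[\lambda^\tau]}{1-\lambda}.$$
Investing with probability $3/4$ each year gives $\mathbb E[\lambda^\tau]=3/(4-\lambda)$. Suppose instead that they invest at once with probability $17/24$, and otherwise one year later. The payoff changes by
$$\frac{(7\lambda-4)^2}{24(4-\lambda)}\ge0 ,$$
so no owner loses. With any other probability in place of $17/24$, some owners near $\lambda=4/7$ would lose. Such an improvement cannot be found by approximation alone.

**Contributions.** We consider finitely many groups, each with a reward function and an interval of discount factors. We call them *separated* if any two intervals share at most one point. This covers all finite sets of principals, as well as a single reward function with all of $(0,1)$.

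We first show that, without separation, it is undecidable whether every principal can be given a non-negative payoff, and that infinite memory can be necessary (Theorem 1).

Our main result is that Example 1 is an instance of a general law. For separated groups, every strategy is dominated by a randomised counting strategy that is eventually positional (Theorem 2). These strategies therefore suffice for every monotone notion of social welfare.

Finally, for separated groups and rational inputs, semialgebraic payoff guarantees are decidable (Theorem 3). The egalitarian optimum and the minimax regret are computable algebraic numbers, and finitely many principals certify optimality (Theorem 4).

**Related Work.** Blackwell [1962] proved that one positional strategy is optimal for all discount factors close to 1. No strategy need be optimal on all of $(0,1)$, and Theorem 2 describes what remains true there.

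For finitely many discount factors, Feinberg and Shwartz proved that eventually positional strategies are optimal for weighted sums [1994] and, with randomisation, under finitely many constraints [1995]. Chatterjee, Forejt and Wojtczak [2013] proved that achievability is decidable for finitely many objectives with individual discount factors. These results and those of Bahmani et al. are the closest to ours. They give no finite-memory strategy for an interval, since the switching time can grow as more discount factors are sampled. Section 5 reuses the lexicographic elimination of actions from this line of work, and the partial-sum criterion of Bahmani et al.

Unanimous and max-min rankings of reward streams over sets of discount factors are studied by Foster and Mitra [2003] and by Chambers and Echenique [2018]. We optimise such criteria over the strategies of an MDP. The idea of serving impatient principals early and patient ones late goes back at least to Lehrer and Pauzner [1999].

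Our undecidability proof constrains the expected reward at every step. This is an affine safety objective on distributions, for which Akshay et al. [2023] discuss Skolem-hardness and the need for unbounded memory. We use the arithmetic encoding of counter machines due to Conway [1972].

## 2 Preliminaries

An MDP has a finite set $S$ of states, an initial state $s_0$, finite non-empty action sets $A(s)$, and transition probabilities $p(s'\mid e)$ for each *pair* $e=(s,a)$ with $a\in A(s)$. A strategy maps histories to distributions over actions. It is

- *positional* if it is pure and depends only on the state;
- *counting* if it depends only on the state and the time;
- *finite counting* if it is counting and agrees with a positional strategy from some step on.

Finite counting strategies may randomise before that step.

The *flow* of a strategy lists the probabilities $x_t(e)$ of using $e$ at time $t$. It is non-negative and satisfies
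$$\sum_a x_0(s,a)=[s=s_0],\qquad \sum_a x_{t+1}(s,a)=\sum_e x_t(e)\,p(s\mid e).$$
Conversely, every non-negative solution is the flow of the counting strategy that chooses actions in proportion to $x_t(s,\cdot)$ [Derman and Strauch, 1966]. Flows thus form a convex set that is compact in the product topology. Payoffs depend only on the flow, so we mix strategies freely.

### 2.1 Groups of Principals

**Definition 1.** A *population* consists of groups $(R_j,I_j)$, $j=1,\dots,n$. Here $R_j$ assigns a real reward to each pair, and $I_j\subseteq(0,1)$ is a non-empty interval, possibly a single point. A *principal* is a pair $(j,\lambda)$ with $\lambda\in I_j$. The population is *separated* if $|I_j\cap I_{j'}|\le1$ whenever $j\ne j'$.

The payoff and the normalised payoff of $(j,\lambda)$ under $\sigma$ are
$$D_j^\sigma(\lambda)=\sum_{t,e}x_t(e)\lambda^tR_j(e),\qquad U_j^\sigma(\lambda)=(1-\lambda)D_j^\sigma(\lambda).$$
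A strategy *dominates* another if it gives every principal at least the same payoff.

For positional $\pi$, let $V_j^\pi(s)$ be the payoff from $s$, as a function of $\lambda$. The *advantage* of $e=(s,a)$ is
$$\Delta^\pi_{e,j}=R_j(e)+\lambda\sum_{s'}p(s'\mid e)V_j^\pi(s')-V_j^\pi(s).$$
These are rational functions with a common denominator $\det(I-\lambda P_\pi)$, where $P_\pi$ is the transition matrix of $\pi$. The denominator has no zero in the open unit disc $\mathbb D$. Advantages vanish on the pairs of $\pi$, and telescoping gives
$$D_j^\sigma=V_j^\pi(s_0)+\sum_{t,e}x_t(e)\lambda^t\Delta^\pi_{e,j}.\tag{1}$$
For each $j$, some positional $\pi$ is *Blackwell optimal*: all $\Delta^\pi_{e,j}(\lambda)$ are non-positive for $\lambda$ close to 1 [Blackwell, 1962].

### 2.2 Guarantees and Egalitarian Welfare

In algorithmic statements, probabilities, rewards and interval endpoints are rational. We are also given semialgebraic *benchmarks* $\theta_j$, described by formulas with rational coefficients. The problem GUARANTEE asks whether some strategy satisfies $U_j^\sigma(\lambda)\ge\theta_j(\lambda)$ for every principal.

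For benchmarks that are continuous on $[0,1]$, the *egalitarian value* is
$$v_*=\sup_\sigma\ \inf_{j,\ \lambda\in I_j}\big(U_j^\sigma(\lambda)-\theta_j(\lambda)\big).$$
Taking $\theta_j=0$ gives max-min welfare. Taking $\theta_j=\max_\pi U_j^\pi$, over positional $\pi$, makes $-v_*$ the minimax regret.

We use Tarski's theorem [1951]: the first-order theory of the reals is decidable, and true existential statements have computable algebraic witnesses.

Section 3 treats populations that are not separated. Section 4 proves the dominance theorem, and Section 5 derives the algorithms.

## 3 Planning for Overlapping Groups is Undecidable

**Theorem 1.** *Fix intervals $I_1,I_2$ that share more than one point. Then GUARANTEE is undecidable, even for deterministic MDPs with $R_2=-R_1$ and zero benchmarks. Some such instances have a solution but no finite-memory solution.*

*Proof.* Both groups are satisfied exactly when the power series $D_1^\sigma$ vanishes identically, that is, when the expected reward is zero at every step. We reduce from non-halting of two-counter machines [Minsky, 1967].

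*Arithmetic encoding.* Give each instruction $l$ its own prime $p_l\ge5$, and let $M=6\prod_lp_l$. Encode instruction $l$ with counter values $a,b$ as $N=p_l2^a3^b$. A machine step multiplies $N$ by a positive rational determined by $r=N\bmod M$, whose denominator divides both $M$ and $r$. The next code is therefore
$$A_r\lfloor N/M\rfloor+B_r$$
for non-negative integers $A_r,B_r$. On halting and unused residues we take the identity map. The machine halts exactly when some code has its residue in a known set $H$.

*The honest run.* We represent $N$ by a phase with steps $i=0,\dots,N$. At step $i$, a vector $z\in[0,1]^d$ holds:

- indicators $c_r=[i\equiv r \bmod M]$;
- a timer $y=3^{i-N}$;
- registers $w_r=3^{-(A_r\lfloor i/M\rfloor+B_r)}$;
- the squares $\hat y=y^2$ and $\hat w_r=w_r^2$.

Let $r=i\bmod M$. If $i<N$, the next vector is given by an affine map $\mathrm{Wait}_r$. It sets $c$ to the indicator of $r+1 \bmod M$ and multiplies $y,\hat y$ by $3,9$. If $r=M-1$, it also multiplies each $w_k,\hat w_k$ by $3^{-A_k},9^{-A_k}$.

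If $i=N$, an affine map $\mathrm{Reload}_r$ starts the next phase. It copies $w_r,\hat w_r$ to $y,\hat y$ and resets the other coordinates. Put $u=0$ at waiting steps and $u=1$ at reloading steps. Let $z_0$ be the first vector of this run.

*Linear constraints.* Let $Q$ be the polytope of all $(z,u,z')\in[0,1]^{2d+1}$ satisfying
$$\|z'-\mathrm{Wait}_r(z)\|_\infty\le9(1-c_r+u),\qquad\|z'-\mathrm{Reload}_r(z)\|_\infty\le9(2-c_r-u)\tag{2}$$
for all $r$, together with
$$2u\ge3y-1,\qquad y'\ge3y-3u,\qquad\hat y'\le9\hat y-8u,\qquad\hat y\ge2y-1,\tag{3}$$
$$c_r+u\le1\quad(r\in H).\tag{4}$$
The honest run satisfies (2) and (3). It satisfies (4) forever exactly when the machine does not halt.

We claim that every infinite sequence with $(z_t,u_t,z_{t+1})\in Q$ that starts at $z_0$ is honest. Suppose that $z_t$ is honest. If $y_t=1$, then (3) forces $u_t=1$. Otherwise $y_t=3^{-k}$ with $k\ge1$, and iterating (3) gives
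$$y_{t+k}\ge1-\sum_{l=1}^k3^lu_{t+k-l},\qquad\hat y_{t+k}\le1-\sum_{l=1}^k8\cdot9^{l-1}u_{t+k-l}.$$
Hence
$$0\le\hat y_{t+k}-2y_{t+k}+1\le\sum_{l=1}^k\big(6\cdot3^{l-1}-8\cdot9^{l-1}\big)u_{t+k-l}.$$
All coefficients are negative, so $u_t=0$. In both cases (2) makes $z_{t+1}$ honest, which proves the claim.

*The MDP.* There is a choice state for $z_0$, and one for the last component of each vertex of $Q$. In choice state $\zeta$, the agent selects a vertex $(z,u,z')$ of $Q$, with reward 0. Then $d$ forced steps pay the coordinates of $z-\zeta$, one at a time, and lead to choice state $z'$.

Let $(\bar z_t,\bar u_t,\bar z'_t)\in Q$ be the mean of the $t$-th selection. Every sequence of points of $Q$ arises from some strategy. All expected rewards vanish exactly when $\bar z_0=z_0$ and $\bar z_{t+1}=\bar z'_t$ for all $t$. By the claim, this is possible exactly when the machine does not halt.

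Finally, take a machine that increments a counter forever. In any solution, $(\bar u_t)$ has infinitely many ones and arbitrarily long runs of zeros. A finite-memory strategy induces a finite Markov chain, so its sequence $(\bar u_t)$ obeys a linear recurrence. Such a sequence stays zero after a sufficiently long run of zeros. ∎

## 4 Dominating by Finite Counting Strategies

Fix a separated population and a strategy $\sigma$, which we may take to be counting. Cutting $\sigma$ off at a late time causes a small error, but this error can harm some principals. We first modify $\sigma$ to create a surplus that absorbs it.

The surplus is built from left to right along $(0,1)$. A modification at a late time $t$ has an effect proportional to $\lambda^t$. It can therefore help the next principals while hardly affecting those already served. At finitely many break points, such as $4/7$ in Example 1, we make the effects cancel exactly.

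### 4.1 Local Modifications

At most one interval has supremum 1. After adding a group with zero rewards if necessary, we assume that $\sup I_1=1$.

Let $E$ be the set of pairs that $\sigma$ uses with positive probability at infinitely many times. From some time $N_0$ on, it uses only these pairs. They form a sub-MDP $\mathcal E$, since each successor of a pair in $E$ is reached after time $N_0$ and thus has a pair in $E$. Let $\pi$ be Blackwell optimal for $R_1$ in $\mathcal E$, and put $\Delta_e=(\Delta^\pi_{e,j})_{j\le n}$ for $e\in E$.

If all $\Delta_e$ vanish, then by (1) switching to $\pi$ at time $N_0$ changes no payoff, and we are done. Assume otherwise.

After clearing their common denominator, the $\Delta_e$ generate a submodule of $\mathbb R[\lambda]^n$. It is free, of some rank $r\ge1$. Choosing a basis, we can write
$$\Delta_e=B\,\delta_e .$$
Here $B$ is an $n\times r$ matrix of rational functions analytic on $\mathbb D$, and the $\delta_e$ generate $\mathbb R[\lambda]^r$. In particular, the vectors $\delta_e(b)$ span $\mathbb R^r$ for every real $b$. Also $\delta_e=0$ on the pairs of $\pi$. We write $B_j$ for the $j$-th row of $B$.

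For a strategy $\tau$ of $\mathcal E$ from a given state, with flow $x^\tau$, let
$$F^\tau=\sum_{t,e}x^\tau_t(e)\lambda^t\delta_e .$$
These functions are analytic on $\mathbb D$, and locally bounded uniformly in $\tau$.

A *switch* consists of a time $t\ge N_0$, a pair $e=(s,a)$ with $x_t(e)>0$, and a strategy $\tau$ of $\mathcal E$ from $s$ that follows $\pi$ after a bounded number of steps. The switched strategy follows $\sigma$, except that when it is about to use $e$ at time $t$, it plays $\tau$ instead. Let $\sigma[t,e]$ be the continuation that is abandoned, starting with $e$. By (1), the payoff vector changes by $x_t(e)Bh$, where
$$h=\lambda^t\big(F^\tau-F^{\sigma[t,e]}\big).\tag{5}$$
We call $h$ a *generator* at time $t$.

**Lemma 1.** *For every $b\in(0,1)$ and every non-zero row vector $\alpha\in\mathbb R^r$, there are generators $\lambda^{t_\nu}\psi_\nu$ at times $t_\nu\to\infty$ such that $\psi_\nu$ converges locally uniformly on $\mathbb D$ to some $\psi$ with $\alpha\psi(b)>0$.*

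*Proof.* Give $\mathcal E$ the rewards $\alpha\delta_e(b)$ and the discount factor $b$, so that $\tau$ has payoff $\alpha F^\tau(b)$. Some pair $e=(s,a)$ is suboptimal. Otherwise $\pi$ would be optimal, the optimal values would be zero, and all rewards would be zero. This contradicts the spanning property.

Thus, for some $\varepsilon>0$, every strategy starting with $e$ is at least $2\varepsilon$ below the optimum at $s$. Let $\tau$ play optimally for long enough, before following $\pi$, to be within $\varepsilon$ of the optimum. Then $\alpha(F^\tau-F^{\sigma[t,e]})(b)\ge\varepsilon$ at each of the infinitely many times $t\ge N_0$ with $x_t(e)>0$. Montel's theorem gives a convergent subsequence. ∎

We call the limits $\psi(b)$ of such sequences *directions at $b$*. A convex cone in $\mathbb R^r$ that lies in no closed half-space is the whole space. Hence every vector is a non-negative combination of directions at $b$.

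### 4.2 Break Points and Corrections

Choose *break points* $0=b_0<b_1<\dots<b_k<1$, with $k\ge1$, and put $b_{k+1}=1$. We include every endpoint in $(0,1)$ of an interval $I_j$. We also include every point of $(0,1)$ at which a non-zero row of $B$ vanishes. We take $b_k$ so large that all $\Delta^\pi_{e,1}$, $e\in E$, are non-positive on $[b_k,1)$.

By separation, each *gap* $(b_i,b_{i+1})$ meets at most one $I_j$. We attach a row $\ell_i$ to it.

- If the gap meets $I_j$ and $B_j\not\equiv0$, let $\ell_i=B_j/\big((\lambda-b_i)^a(b_{i+1}-\lambda)^{a'}\big)$. Here $a,a'$ are the orders of vanishing of $B_j$ at the two ends, with $a'=0$ if $i=k$.
- Otherwise, let $\ell_i$ be any non-zero constant row.

The row $\ell_i$ is analytic on $\mathbb D$ and does not vanish on $[b_i,b_{i+1}]\setminus\{1\}$. A payoff change $Bf$ harms nobody if $f$ vanishes at $b_1,\dots,b_k$ and $\ell_if\ge0$ on each gap.

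The numbers $\ell_0(0)\delta_e(0)$ are not all zero, but they vanish on the pairs of $\pi$. So some state has pairs $e,e'\in E$ with $\ell_0(0)\delta_e(0)<\ell_0(0)\delta_{e'}(0)$. Take a time $m\ge N_0$ with $x_m(e)>0$, and switch there to $e'$ followed by $\pi$. This gives a generator
$$\lambda^mP\quad\text{with}\quad\ell_0(0)P(0)>0.\tag{6}$$
Let $\mathcal C$ be the cone of finite non-negative combinations of generators at times $t\ge m$. All its elements are divisible by $\lambda^m$. Define
$$J(f)=\big(f(b_i),f'(b_i)\big)_{1\le i\le k}\in\mathbb R^{2kr}.$$

**Lemma 2.** $J(\mathcal C)=\mathbb R^{2kr}$.

*Proof.* It suffices to show that every non-zero functional
$$L(f)=\sum_i\big(\alpha_if(b_i)+\beta_if'(b_i)\big)$$
is positive somewhere on $\mathcal C$. Take the largest $i$ with $(\alpha_i,\beta_i)\ne0$. If $\beta_i\ne0$, apply Lemma 1 to $\beta_i$ at $b_i$. Then
$$L(\lambda^{t_\nu}\psi_\nu)=t_\nu b_i^{t_\nu-1}\big(\beta_i\psi(b_i)+o(1)\big)>0$$
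for large $\nu$. If $\beta_i=0$, apply it to $\alpha_i$, obtaining $b_i^{t_\nu}(\alpha_i\psi(b_i)+o(1))>0$. ∎

Fix elements of $\mathcal C$, called *correctors*, that $J$ maps to the unit vectors and their negatives. A *small correction* is a sequence $C_\nu$ of non-negative combinations of correctors whose coefficients tend to zero. It can realise any prescribed values $J(C_\nu)\to0$, and it tends to zero locally uniformly on $\mathbb D$.

We repeatedly use a consequence of the maximum principle. If analytic functions divisible by a fixed polynomial tend to zero locally uniformly on a disc, then so do the quotients.

### 4.3 Building a Surplus

**Definition 2.** Let $b_i<c\le b_{i+1}$ and $c<1$. A function $f$ is *good up to $c$* if $f=qP$, where $P$ is analytic on $\mathbb D$,
$$q=\lambda^m\prod_{l=1}^i(\lambda-b_l)^{\kappa_l},\qquad\kappa_l\in\{1,2\},$$
and, with $\varepsilon_l$ the sign of $q$ on the $l$-th gap,
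$$\varepsilon_l\,\ell_lP>0\ \text{ on }[b_l,\min(b_{l+1},c)]\qquad(0\le l\le i).\tag{7}$$

Note that $\varepsilon_i=1$. The inequalities (7) are strict on compact intervals, so they survive uniformly small changes of $P$. By (6), some element of $\mathcal C$ is good up to some $c>0$.

**Lemma 3 (Traversing a gap).** *Let $i<k$. If some element of $\mathcal C$ is good up to a point of $(b_i,b_{i+1})$, then some element is good up to $b_{i+1}$.*

*Proof.* Let $c^*\le b_{i+1}$ be the supremum of the attainable points in this gap. Apply Lemma 1 to $\ell_i(c^*)$ at $c^*$. Then $\ell_i\psi>0$ on some interval $[c^*-\eta,c^*+\eta]\subset(b_i,1)$.

Choose $c^*-\eta<b<c<c^*$, and $f=qP\in\mathcal C$ good up to $c$. Since $b>b_i$, a small correction makes
$$G_\nu=(\lambda/b)^{t_\nu}\psi_\nu+C_\nu\in\mathcal C$$
divisible by $q$. Uniformly on the stated intervals,

- $G_\nu/q\to0$ on $[0,c^*-\eta]$;
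- $\ell_iG_\nu/q\ge-o(1)$ on $[c^*-\eta,c]$;
- $\ell_iG_\nu/q\to\infty$ on $[c,c^*+\eta]$.

For large $\nu$, the function $f+G_\nu$ is therefore good up to $\min(c^*+\eta,b_{i+1})$. By the choice of $c^*$, this point is $b_{i+1}$. ∎

**Lemma 4 (Crossing a break point).** *Let $i<k$. If some element of $\mathcal C$ is good up to $b=b_{i+1}$, then some element is good up to a point beyond $b$.*

*Proof.* Keep the polynomial $q$ of the given element, and write $\ell=\ell_i$. Say that $P$ has *order* $\kappa$ if $q(b-\lambda)^\kappa P\in\mathcal C$, and $P$ is analytic and satisfies (7) with $c=b$. A function of order 0 is given. For $\kappa\in\{0,1\}$, we show that if order $\kappa$ occurs, then:

(a) every $v$ with $\ell(b)v>0$ equals $P(b)$ for some $P$ of order $\kappa$;

(b) order $\kappa+1$ occurs.

*Changing the value at $b$.* Let $d=\psi(b)$ be a direction at $b$, and let $d_\nu=\psi_\nu(b)$. Put $t=t_\nu$, $\xi=\lambda/b$ and $\chi_\nu=q(b)\psi_\nu/q$. Fix $b'\in(b_i,b)$.

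For $\kappa=0$, take $G_\nu=q(b)\xi^t\psi_\nu+C_\nu$. The small correction is chosen to make $G_\nu$ divisible by $q$, with $C_\nu(b)=0$.

For $\kappa=1$, take $G_\nu=\frac bt q(b)\xi^t\psi_\nu+C_\nu$, so that
$$G_\nu/q=\tfrac bt(\xi^t-1)\chi_\nu+\big[\tfrac bt\chi_\nu+C_\nu/q\big].$$
The correction is chosen to make $G_\nu$ divisible by $q$ and to give the bracket a double zero at $b$. The value and derivative required at $b$ are $O(1/t)$, so this is again a small correction.

In both cases $H_\nu=G_\nu/(q(b-\lambda)^\kappa)$ is analytic on $\mathbb D$ and tends to zero uniformly on compact subsets of $[0,b)$. On $[b',b]$ it satisfies, uniformly in $\nu$,
$$H_\nu=(-1)^\kappa K_\nu\,d_\nu+O(b-\lambda),\qquad K_\nu=\begin{cases}\xi^t&\text{if }\kappa=0,\\ \frac1t\sum_{l<t}\xi^l&\text{if }\kappa=1.\end{cases}\tag{8}$$
On $[0,b]$, the function $K_\nu$ is convex with values in $[0,1]$. It equals 1 at $b$ and tends to zero at every other point.

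A further small correction can shift the value at $b$ of such a quotient by any vectors tending to zero, while keeping divisibility by $q(b-\lambda)^\kappa$.

*Proof of (a).* Let $v_0$ be the value at $b$ of a function of order $\kappa$, and let $\beta=\min(\ell(b)v_0,\ell(b)v)>0$. Write $v-v_0$ as a non-negative combination of vectors $(-1)^\kappa d$. Combine the corresponding functions $H_\nu$ and apply a small correction. This gives functions $\bar H_\nu$ with
$$q(b-\lambda)^\kappa\bar H_\nu\in\mathcal C,\qquad\bar H_\nu(b)=v-v_0.$$
They are uniformly bounded on $[0,b]$ and tend to zero uniformly away from $b$.

Choose an integer $L$ with $|\ell\bar H_\nu|/L<\beta/2$ on $[0,b]$ for all $\nu$. Suppose that $P$ has order $\kappa$ and $P(b)$ lies on the segment $[v_0,v]$. Then $\ell P>\beta/2$ near $b$, so $P+\bar H_\nu/L$ has order $\kappa$ for large $\nu$. After $L$ such steps, the value at $b$ is $v$.

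*Proof of (b).* Choose a direction $d$ such that $v=-(-1)^\kappa d$ satisfies $\ell(b)v>0$. By (a), take $P$ of order $\kappa$ with $P(b)=v$. Shift its value at $b$ to $v_\nu=-(-1)^\kappa d_\nu$ by a small correction, and add $H_\nu$. By (8), the result satisfies
$$P_\nu=(1-K_\nu)v_\nu+O(b-\lambda)\quad\text{on }[b',b].$$
For fixed small $\eta$ and large $\nu$, convexity gives $1-K_\nu\ge(b-\lambda)/(2\eta)$ on $[b-\eta,b]$. The constant in the error term depends on neither $\eta$ nor $\nu$. Choosing $\eta$ small enough, we get $\ell P_\nu\ge b-\lambda$ on this interval for all large $\nu$. On $[0,b-\eta]$ we have $P_\nu\to P$ uniformly. Since $P_\nu(b)=0$, the function $P_\nu/(b-\lambda)$ has order $\kappa+1$ for large $\nu$.

*The crossing.* If $\ell_{i+1}(b)$ is a positive multiple of $\ell(b)$, take any $P$ of order $\kappa=2$. Otherwise there is $v$ with $\ell(b)v>0>\ell_{i+1}(b)v$, and we take $P$ of order $\kappa=1$ with $P(b)=v$. In both cases $(-1)^\kappa\ell_{i+1}P>0$ near $b$. Thus $q(\lambda-b)^\kappa\cdot(-1)^\kappa P\in\mathcal C$ is good up to a point beyond $b$. ∎

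It remains to treat discount factors near 1. Put $W=-\sum_{e\in E}\Delta^\pi_{e,1}$, which is non-negative on $[b_k,1)$. On this interval, a generator (5) in which $\tau$ follows $\pi$ after $L$ steps satisfies
$$B_1h\ge-LW,\qquad\text{and}\qquad B_1h\ge-\lambda^t\Delta^\pi_{e,1}\ \text{ if }\tau=\pi.\tag{9}$$

**Lemma 5.** *There are $c\in(b_k,1)$ and $f\in\mathcal C$ such that $f$ is good up to $c$ and $B_1f\ge W$ on $[c,1)$.*

*Proof.* By (6) and Lemmas 3 and 4, some $f=qP\in\mathcal C$ is good up to some $c>b_k$. If $B_1\equiv0$, then $W=0$ and we are done. Otherwise $\ell_k$ is a positive multiple of $B_1$ on the last gap.

Choose $b_k<b'<b<c$. For each $e\in E$, let $h_{e,\nu}$ be the generator that switches from $e$ directly to $\pi$, at times $t_{e,\nu}\to\infty$. A small correction makes
$$G_\nu=\sum_eb^{-t_{e,\nu}}h_{e,\nu}+C_\nu$$
divisible by $q$. Then $G_\nu/q\to0$ uniformly on $[0,b']$. By (9), $\ell_kG_\nu/q\ge-o(1)$ on $[b',c]$, and on $[c,1)$
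$$B_1G_\nu\ge\big((c/b)^{\min_et_{e,\nu}}-o(1)\big)W.$$
Also by (9), $B_1f$ is bounded below by a constant multiple of $W$ there. So $f+G_\nu$ has both properties for large $\nu$. ∎

### 4.4 The Dominance Theorem

**Theorem 2.** *In every finite MDP with a separated population, every strategy is dominated by a finite counting strategy.*

*Proof.* Take $f=qP$ and $c$ from Lemma 5. The sum of all correctors lies in the kernel of $J$, so it is divisible by $q$. Add a small positive multiple of this sum to $f$, and then scale down. We obtain $f=\sum_la_lh_l$, with generators $h_l$ and coefficients $a_l>0$, such that:

- $f$ is good up to $c$, and $B_1f\ge\rho W$ on $[c,1)$ for some $\rho>0$;
- the vectors $J(h_l)$ span $\mathbb R^{2kr}$;
- $\sum_la_l/x_{t_l}(e_l)<1$, where $t_l,e_l$ are the time and pair of the $l$-th switch.

For $a'$ near $a$, play the $l$-th switched strategy with probability $a'_l/x_{t_l}(e_l)$, and play $\sigma$ otherwise. Let $x'$ be the flow of this mixture. Follow the mixture for $N\ge m$ steps and then follow $\pi$. The resulting flow is that of a finite counting strategy. Its payoff vector exceeds that of $\sigma$ by $Bf_{N,a'}$, where
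$$f_{N,a'}=\sum_la'_lh_l-\sum_{t\ge N}\sum_ex'_t(e)\lambda^t\delta_e .$$
The last sum is affine in $a'$ and divisible by $\lambda^m$. As $N\to\infty$, it tends to zero locally uniformly on $\mathbb D$, uniformly in $a'$.

The affine maps $a'\mapsto J(f_{N,a'})$ therefore converge to a surjective linear map. So for large $N$ there are $a^N\to a$ such that $f_N=f_{N,a^N}$ satisfies $J(f_N)=J(f)$. The difference $f_N-f$ is divisible by $q$ and tends to zero locally uniformly. Hence $f_N$ is good up to $c$ for large $N$, and no principal with $\lambda\le c$ loses.

Principals with $\lambda>c$ belong to group 1. Their advantages are non-positive, so the final change to $\pi$ can only help them. By (9),
$$B_1f_N\ge B_1f+\sum_l(a_l^N-a_l)B_1h_l .$$
To bound the right-hand side, let $\gamma_N=\min_la_l^N/a_l$, which tends to 1. The right-hand side equals $\gamma_NB_1f+\sum_l(a^N_l-\gamma_Na_l)B_1h_l$. The coefficients in this sum are non-negative and tend to zero. By (9) again, it is at least $(\rho-o(1))W$ uniformly on $[c,1)$. This is non-negative for large $N$. ∎

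**Remark 1.** For a separated population, any welfare function that is monotone in the principals' payoffs has the same supremum over finite counting strategies as over all strategies. If the supremum is attained, a finite counting strategy attains it.

For one reward function and $I_1=(0,1)$, we can also integrate over $\lambda$. The same finite counting strategy is then at least as good as $\sigma$ under every summable mixture of geometric discount sequences.

**Remark 2.** Randomisation is necessary, and the length of the counting phase cannot be bounded in terms of the MDP alone. In Example 1 with $I_1=(0,1)$, a dominating strategy must preserve $\mathbb E[(4/7)^\tau]$. No pure strategy gives the required value $7/8$.

If the yearly investment probability is positive but small, this expectation is arbitrarily small. A dominating strategy must still invest almost surely, to satisfy principals near 1. If it is positional from step $N$, its expectation is at least $(4/7)^N$.

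## 5 Computing Welfare-Optimal Strategies

### 5.1 Deciding Guarantees

A finite counting strategy with switching time $N$ is described by the first $N$ steps of its flow and one of finitely many positional tails. Its payoffs are linear in that flow and rational in $\lambda$.

**Theorem 3.** *GUARANTEE is decidable for separated populations, rational data and semialgebraic benchmarks. For positive instances, one can compute a finite counting solution with algebraic probabilities.*

*Proof.* Let $R_{\max}$ bound the absolute rewards. For $N=1,2,\dots$, perform two tests using Tarski's theorem.

1. If a finite counting strategy with switching time $N$ meets all guarantees, return it.
2. Answer "no" if no $N$-step flow satisfies, for all principals,
$$(1-\lambda)\sum_{t<N}\sum_ex_t(e)\lambda^tR_j(e)+R_{\max}\lambda^N\ge\theta_j(\lambda).\tag{10}$$

On positive instances, the first test eventually succeeds by Theorem 2. The left side of (10) decreases to $U_j^\sigma(\lambda)$. So the flows satisfying (10) form a decreasing sequence of compact sets, whose intersection is the set of solutions. The second test therefore succeeds for some $N$ exactly on negative instances. ∎

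### 5.2 The Egalitarian Value

To find $v_*$ exactly, we must also recognise when a longer counting phase cannot help. Let $\Omega$ be the compact set of all $(j,\lambda)$ with $\lambda$ in the closure of $I_j$. For finite counting $\sigma$, each $U_j^\sigma$ is a bounded rational function on $(0,1)$. Hence $U^\sigma$ extends continuously to $\Omega$.

At most one point of $\Omega$ has $\lambda=1$. If there is one, let $\pi_B$ be Blackwell optimal for its group $j$, and put $g(s)=\lim_{\lambda\to1}(1-\lambda)V_j^{\pi_B}(s)$. Otherwise let $\pi_B$ be any positional strategy.

For positional $\pi$ and $e=(s,a)$, define bounded semialgebraic functions on $\Omega$ by
$$u^\pi=(1-\lambda)V_j^\pi(s_0),\qquad d_e^\pi=(1-\lambda)\Delta^\pi_{e,j}\qquad\text{if }\lambda<1,$$
$$u^\pi=g(s_0),\qquad d_e^\pi=\sum_{s'}p(s'\mid e)g(s')-g(s)\qquad\text{if }\lambda=1.$$
At $\lambda=1$ we have $d^\pi_e\le0$, with equality on the pairs of $\pi_B$. For any strategy $\sigma$, put
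$$\tilde U^\sigma=u^\pi+\sum_{t,e}x_t(e)\lambda^td_e^\pi .$$
This equals $U^\sigma$ where $\lambda<1$, and equals $\lim_t\mathbb E[g(s_t)]$ where $\lambda=1$. In particular, it does not depend on $\pi$.

For finite counting $\sigma$ we have $U^\sigma\le\tilde U^\sigma$, since the payoff at $\lambda=1$ is at most $\mathbb E[g(s_t)]$ for every $t$. Conversely, follow any $\sigma$ for $N$ steps and then follow $\pi_B$. The resulting payoffs converge to $\tilde U^\sigma$ pointwise and boundedly on $\Omega$.

A *certificate for $v$* consists of a positional $\pi$, an integer $T\ge1$, and a finitely supported probability measure $\mu$ on $\Omega$, such that
$$\int_{\lambda\ge c}\lambda^Td_e^\pi\,d\mu\le0\qquad\text{for all }e\text{ and }c\in[0,1],\tag{11}$$
$$\int\Big(u^\pi-\theta+\sum_{t<T}\sum_ex_t(e)\lambda^td_e^\pi\Big)d\mu\le v\qquad\text{for all }T\text{-step flows}.\tag{12}$$
Condition (11) is the partial-sum criterion of Bahmani et al.

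**Lemma 6.** *For a separated population with continuous semialgebraic benchmarks, a certificate for $v$ exists if and only if $v_*\le v$.*

*Proof.* Suppose that a certificate exists. For $t>T$, integrate (11) against $(t-T)c^{t-T-1}\,dc$ over $[0,1]$. This gives $\int\lambda^td_e^\pi\,d\mu\le0$, which also holds for $t=T$. With (12), every finite counting strategy satisfies
$$\min_\Omega(U^\sigma-\theta)\le\int(U^\sigma-\theta)\,d\mu\le\int(\tilde U^\sigma-\theta)\,d\mu\le v.$$
Theorem 2 yields $v_*\le v$.

For the converse, we construct a certificate for $v_*$. In $C(\Omega)$, consider the convex hull of the functions $U^\sigma-\theta$ for finite counting $\sigma$. It is disjoint from the open convex set $\{f:\min f>v_*\}$. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ under which all these functions have integral at most $v_*$. By bounded convergence,
$$\int(\tilde U^\sigma-\theta)\,d\mu\le v_*\qquad\text{for every strategy }\sigma.\tag{13}$$

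Partition $[0,1]$ into finitely many *pieces*, each a point or an open interval. Make $0$, $1$ and all endpoints of the $I_j$ point pieces. Arrange that every $d_e^\pi$, for every $\pi$ and every group, has constant sign on each piece. At most one group lies over each open piece.

Process the pieces of positive mass from right to left, discarding pairs as follows.

- At $\{1\}$, keep the pairs with $d_e^\pi=0$ there. This condition does not depend on $\pi$.
- At another point $\{\lambda\}$, keep the pairs that are optimal in the remaining MDP for discount factor $\lambda$ and reward $\sum_j\mu(\{(j,\lambda)\})R_j$.
- On an open piece, choose any $\lambda$ in it. Keep the pairs that are optimal in the remaining MDP for that principal.

Every state retains a pair. Let $\pi$ use only surviving pairs, so that it is optimal in each of these discounted problems. Then $d_e^\pi$ is zero on each processed piece at which $e$ is kept, and negative on the piece at which $e$ is discarded. On point pieces, this refers to the $\mu$-weighted sum over the groups.

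Suppose that $e$ is discarded at the piece $K$. For all large $T$,
$$\int_{\lambda\in K}\lambda^Td_e^\pi\,d\mu+\int_{\lambda\text{ left of }K}\lambda^T|d_e^\pi|\,d\mu\le0.\tag{14}$$
This is immediate if $\inf K=0$. Otherwise divide by $(\inf K)^T$. If $K$ is open, the first term tends to $-\infty$ and the second stays bounded. If $K$ is a point, the first term is a negative constant and the second tends to zero.

Fix $T$ for which (14) holds for all discarded pairs. Together with the signs above, this implies (11). Applying (13) to strategies that follow $\pi$ from time $T$ gives (12) with $v=v_*$.

It remains to make the support finite. By a theorem of Richter [1957], the integrals of finitely many integrable functions against a finite measure are reproduced by a finitely supported measure on the same set. Apply this on each open piece to $1$, $u^\pi-\theta$ and $\lambda^td_e^\pi$ for $t\le T$, and leave the point pieces unchanged. This preserves (12), the signs and (14), and hence (11). ∎

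**Theorem 4.** *For separated populations, rational data and semialgebraic benchmarks continuous on $[0,1]$, the egalitarian value is an algebraic number attained by a finite counting strategy. The value, such a strategy, and a finitely supported certificate of optimality can be computed.*

*Proof.* The egalitarian objective is an infimum of continuous functions of the flow. It is therefore upper semicontinuous and attains its maximum.

Let $v_N$ be its maximum over finite counting strategies with switching time $N$. By Tarski's theorem, $v_N$ is algebraic and can be computed together with a maximiser. By Theorem 2, $v_N=v_*$ for all large $N$.

For $N=1,2,\dots$, compute $v_N$ and test whether it has a certificate with $T\le N$ and at most $N$ support points. This is a first-order question about the reals. By Lemma 6, the test succeeds only if $v_N=v_*$, and it succeeds for all large $N$. ∎

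## 6 Conclusion

For a fixed family of intervals with rational endpoints, one condition governs both memory and decidability. If any two intervals share at most one point, finite counting strategies dominate all others, and guarantees and egalitarian optima can be determined exactly. Otherwise, some MDPs require infinite memory and the guarantee problem is undecidable.

Our termination arguments use compactness and give no bound on the switching time. The complexity of exact planning for separated populations remains open, even for one reward function and the interval $(0,1)$.

## References

- S. Akshay, K. Chatterjee, T. Meggendorfer, Đ. Žikelić. MDPs as distribution transformers: affine invariant synthesis for safety objectives. *CAV*, 2023.
- S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.
- D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics* 33, 1962.
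- C. Chambers, F. Echenique. On multiple discount rates. *Econometrica* 86, 2018.
- K. Chatterjee, V. Forejt, D. Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. *LPAR*, 2013.
- J. H. Conway. Unpredictable iterations. *Proceedings of the Number Theory Conference*, Boulder, 1972.
- C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics* 37, 1966.
- E. Feinberg, A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research* 19, 1994.
- E. Feinberg, A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research* 20, 1995.
- J. Foster, T. Mitra. Ranking investment projects. *Economic Theory* 22, 2003.
- E. Lehrer, A. Pauzner. Repeated games with differential time preferences. *Econometrica* 67, 1999.
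- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik* 3, 1957.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
- M. Weitzman. Gamma discounting. *American Economic Review* 91, 2001.
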